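# Minimax Nonparametric Classification: Resolvability at Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate a conditional probability from a countable list of models of finite metric dimension. Yang bounded the squared $L_2$ risk of a penalized likelihood estimator by a large multiple of an index of resolvability. We introduce an index for each tolerance $t\ge0$, which charges only the part of the approximation error exceeding $t$, and construct one estimator that attains all these indices at once. The best model may change with $t$. At $t=0$ the bound has leading constant one, exponential deviations, and no extra logarithm. At $t>0$ it controls the error in excess of $(2+\eta)t$, at an additive cost of order $n^{-1}\log\log(1/t)$. The factor 2 is optimal, and neither selection nor convex aggregation can give these bounds together. We deduce bounds for all $L_q$ risks with $2\le q<\infty$, and adaptive classification rates under a margin condition for Sobolev interaction classes and Barron classes.

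**Index Terms**—Adaptive estimation, defensive forecasting, margin condition, metric dimension, nonparametric classification, resolvability.

## I. Introduction

### A. Adaptive Estimation for Classification

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal X\times\{0,1\}$. The law $P$ of $X$ and the function $f(x)=\Pr(Y=1\mid X=x)$ are unknown. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$.

Yang [25, Theorems 1 and 2], building on Barron and Cover [6], constructed an estimator with
$$E\|\hat f-f\|^2\le M R_n(f).\tag{1}$$
Here $R_n(f)$ is the smallest sum of squared $L_2$ approximation error and complexity per observation over a list of models. His procedure uses a known lower bound on the feature density. Its plug-in classifier has regret of order at most $\sqrt{R_n(f)}$.

An $L_2$ bound does not distinguish a small error on a large set from a large error on a small set. For classification the two are very different, since a small error is harmless wherever $f$ is far from $1/2$. For a constant or function $\tau\ge0$, we therefore consider
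$$[u]_\tau=\|(|u|-\tau)_+\|.$$
A crude model may approximate $f$ within a large tolerance, while a small tolerance calls for a rich model. Our aim is one estimator that does as well as the best model at each tolerance.

### B. Earlier Work

Bounds like (1) without logarithmic factors are now available for Hellinger-type losses in great generality [4], [8], with leading constants larger than one. Leading constant one is known in $L_2$ for finite lists [2], [13], and for nonconvex classes of VC type with a logarithmic factor [19]. Goldenshluger [11] gives a selection rule for any one $L_q$ loss fixed in advance.

The closest result at positive tolerance is due to Amortila, Cao and Krishnamurthy [1]. For a finite class $F$ containing a function uniformly within $t$ of $f$, their main theorem bounds the error beyond $4t$ at rate $\log|F|/n$. They also adapt to this one unknown value of $t$. Our Theorem 1 treats all tolerances together, with a different model at each. It allows infinite families, assumes nothing about $f$, and reduces 4 to $2+\eta$. Theorem 2 shows that no procedure selecting from the models can do this.

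Several of our tools are borrowed.

- The forecasting rule is the defensive forecasting of Vovk, Takemura and Shafer [23]; see [18] for its use with independent data. Related second-order guarantees appear in [14], [16], [17]. Those works concern losses incurred against the label, and $[\hat f-f]_t^2$ with $t>0$ is not the regret of such a loss.
- Obtaining a factor 2 by staying as close to each candidate as the truth is comes from Bousquet, Kane and Moran [9]. Our lower bound for this factor is in the spirit of [10].
- Local nets are used as in [8], and geometrically growing blocks as in [12].

## II. Method of Estimation

### A. Conditions on the Families

Let $F_k$, $k\in\Gamma$, be countably many families of measurable functions $\mathcal X\to[0,1]$, with complexities $C_k$ satisfying $\sum_ke^{-C_k}\le1$. Let $\mu$ be a known probability measure. Write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum norm.

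**Assumption 1.** There are $A_k\ge e$ and $m_k\ge1$ such that, for $g\in F_k$ and $0<\delta\le r$, the ball $\{g'\in F_k:\|g'-g\|_\mu\le r\}$ has a supremum-norm $\delta$-net of size at most $(A_kr/\delta)^{m_k}$.

Assumption 1 of [25] implies this condition, with $A_k$ replaced by $\max(e,11A_k)$. We clip net members to $[0,1]$. We need neither boundedness away from 0 and 1 nor Assumption 2 of [25].

### B. Index of Resolvability at a Tolerance

Let $\underline a\in[0,1]$ be the largest number with $P\ge\underline a\mu$. It is unknown and may be zero. Put
$$D_k=m_k\log\big(A_k\min\{1/\underline a,\,n\}\big)+C_k,$$
$$R_n(f;t)=\inf_{k\in\Gamma}\Big\{\inf_{g\in F_k}[f-g]_t^2+\frac{D_k}n\Big\}.$$
This index is nonincreasing in $t$. Under the conditions of [25], $R_n(f;0)\le R_n(f)$. We will use
$$[u+v]_{\tau+\tau'}\le[u]_\tau+[v]_{\tau'},\qquad \|u\|\le t+[u]_t .\tag{2}$$

### C. Forecasting Against a List of Tests

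A *test* is a function $w:\mathcal X\times[0,1]\to[-1,1]$ that is measurable in $x$ and continuous in $p$. Take countably many tests with positive weights satisfying $\sum_w\pi_w\le1$, and a block of $N$ observations. Starting from $W_0(w)=1$, define for $s=1,\dots,N$
$$S_s(x,p)=\sum_w\pi_wW_{s-1}(w)\,w(x,p),$$
$$p_s(x)=\min\{p\in[0,1]:S_s(x,p)\le0\},$$
$$W_s(w)=W_{s-1}(w)\big\{1+\tfrac12w(X_s,p_s(X_s))(Y_s-p_s(X_s))\big\}.$$
We set $p_s(x)=1$ if the set is empty. The series converges uniformly, so $S_s$ is continuous in $p$ and $p_s$ is measurable. The output is $\bar p=N^{-1}\sum_sp_s$.

### D. The Estimator

Take disjoint blocks of sizes $4^j$, $0\le j\le J$, with $J$ as large as possible. Then $4^J>3n/16$. Put $\hat f_{-1}=1/2$. In block $j$, write $N=4^j$ and $c=\hat f_{j-1}$.

*1) Candidates.* The center $c$ is a candidate with codelength $L(c)=\log2$. For $k\in\Gamma$ and integers $a,b\ge0$, take a $2^{-a}$-net of
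$$\{g\in F_k:\|g-c\|_\mu<2^{b-a}\}.$$
If nonempty, this set lies in a ball of radius $2^{b-a+1}$ about any of its points. The net therefore needs at most $(2^{b+1}A_k)^{m_k}$ members. Each member is a candidate, with codelength given by
$$e^{-L}=e^{-C_k}(2^{b+1}A_k)^{-m_k}\,2^{-b-1}\cdot\tfrac18\big\{(1+a)^{-2}+(1+|a-j|)^{-2}\big\}.\tag{3}$$
Counting repetitions separately, $\sum e^{-L}\le1$.

These choices can be made measurably in $c$. Assumption 1 with $r=1$ shows that $F_k$ has a dense sequence. Use the first term of that sequence lying in the set, and a net fixed in advance for the ball about it.

*2) Band tests.* For a candidate $g$, allow the tolerances $\tau=0$ and $\tau=|g-1/2|/2$, each with $e^{-L(\tau)}=1/4$. Also allow $\tau=i2^{-a}$ for integers $i\ge1$, $a\ge0$, with $e^{-L(\tau)}=\frac16i^{-2}(1+a)^{-2}$. Include the test
$$w(x,p)=\tfrac14\operatorname{sign}(g(x)-p)\,\big(|g(x)-p|-\tau(x)\big)_+$$
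with weight $\frac12e^{-L(g)-L(\tau)}$.

*3) Pair tests.* For net members $g\ne g'$ and integers $1\le i\le\sqrt N$, include
$$w(x,p)=\frac i{\sqrt N}\,\frac{g(x)-g'(x)}{\|g-g'\|_\infty}$$
with weight $2^{-i-1}e^{-L(g)-L(g')}$.

The weights sum to at most one. Let $\hat f_j$ be the output of Section II-C on block $j$, and set $\hat f=\hat f_J$.

## III. Main Results

Let $\nu=|f-1/2|$. Let $\mathcal E$ be the symmetric difference of $\{\hat f\ge1/2\}$ and $\{f\ge1/2\}$. The mean error probability regret of the plug-in classifier is
$$\operatorname{Reg}(f;\hat f)=2E\int_{\mathcal E}\nu\,dP.$$
Put $\ell(t)=\log(2+\log(1/t))$. In this section $M$ denotes an absolute constant that may change from line to line.

### A. Risk Bounds at Every Tolerance

**Theorem 1.** Suppose Assumption 1 holds. For every $P$, $f$, $n$ and $\xi>0$, with probability at least $1-e^{-\xi}$, the following hold simultaneously for all $k\in\Gamma$, $g\in F_k$ and $t,\eta\in(0,1]$:
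$$\|\hat f-f\|^2\le\|f-g\|^2+M\,\frac{D_k+\xi}n,\tag{4}$$
$$[\hat f-f]_{(2+\eta)t}^2\le M\Big\{[f-g]_t^2+\frac{D_k+m_k\log(1/\eta)+\ell(t)+\xi}n\Big\},\tag{5}$$
$$\int_{\mathcal E}\nu^2\,dP\le M\Big\{[f-g]_{\nu/3}^2+\frac{D_k+m_k\log n+\xi}n\Big\}.\tag{6}$$

*Remarks:*

1) The estimator does not depend on $t$, $\eta$, $\xi$ or $\underline a$. Inequality (4) implies (1), and lowers the coefficient of the approximation error to one.

2) In (6), approximation error is free up to one third of the distance from $f$ to $1/2$.

3) We do not know whether the additive term $\ell(t)$ is necessary. We make no claim of computational efficiency.

The proof uses three lemmas.

**Lemma 1.** In Section II-C, put $w_s=w(\cdot,p_s(\cdot))$. With probability at least $1-e^{-\xi}$, every test satisfies
$$\sum_{s=1}^N\big\{\langle f-p_s,w_s\rangle-\|w_s\|^2\big\}\le4\log(1/\pi_w)+2\xi.$$

*Proof:* At each $x$, continuity leaves three possibilities: $S_s(x,p_s(x))=0$; or this value is negative and $p_s(x)=0$; or it is positive and $p_s(x)=1$. In each case $S_s(x,p_s(x))(y-p_s(x))\le0$ for $y\in\{0,1\}$. Hence $\sum_w\pi_wW_s(w)$ is nonincreasing, and $W_N(w)\le1/\pi_w$.

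Let $G_s$ be the $s$th summand in the lemma. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, the conditional mean of $W_{s-1}(w)/W_s(w)$ given the past is at most $e^{-G_s/2}$. Thus $W_N(w)^{-1}\exp(\sum_sG_s/2)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$ it is at most $e^\xi/\pi_w$ for all $w$. Take logarithms. ∎

**Lemma 2.** Let $\xi\ge1$. Given the earlier blocks, with probability at least $1-e^{-\xi}$ the output $\bar p$ of a block satisfies
$$2\langle f-\bar p,g-\bar p\rangle\le\tfrac12\|g-\bar p\|^2+M\frac{L(g)+\xi}N,\tag{7}$$
$$[g-\bar p]_\tau^2\le2[g-f]_\tau^2+M\frac{L(g)+L(\tau)+\xi}N\tag{8}$$
for all candidates $g$ and allowed $\tau$, and
$$\langle f-\bar p,g-g'\rangle\le M\|g-g'\|_\infty\sqrt{\frac{L(g)+L(g')+\xi}N}\tag{9}$$
for all net members $g,g'$.

*Proof:* Work on the event of Lemma 1. For a band test with $\tau=0$,
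$$w(f-p)-w^2=\tfrac18\big\{2(f-p)(g-p)-\tfrac12(g-p)^2\big\}.$$
This is convex in $p$, so Jensen's inequality gives (7).

For general $\tau$, the function $\Phi(p)=(|g-p|-\tau)_+^2$ is convex, with $\Phi'=-8w$ and $\Phi=16w^2$. From $\Phi(f)\ge\Phi(p)+\Phi'(p)(f-p)$ we obtain
$$w(f-p)-w^2\ge\tfrac1{16}\{\Phi(p)-2\Phi(f)\}.$$
Jensen's inequality now gives (8).

For (9), let $\Lambda=L(g)+L(g')+\xi$. The claim is trivial if $\Lambda>N$ or $g=g'$. Otherwise the pair tests give
$$\frac{\langle f-\bar p,g-g'\rangle}{\|g-g'\|_\infty}\le\frac i{\sqrt N}+M\frac{\Lambda+i}{i\sqrt N}.$$
Choose $i=\lfloor\sqrt\Lambda\rfloor$. ∎

**Lemma 3.** In block $j$, let $g\in F_k$ and $\rho=\max\{\|g-c\|,N^{-1/2}\}$. If $0<\theta\le1$ and $\theta\rho\le\delta\le1$, some net member $g'$ satisfies $\|g-g'\|_\infty\le\delta$ and
$$L(g')\le M\Big\{D_k+m_k\log(1/\theta)+\min\big(\ell(\delta),\,|\log(N\delta^2)|\big)\Big\}.$$

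*Proof:* Choose $a$ with $\delta/2<2^{-a}\le\delta$, and the least $b\ge0$ with $2^{b-a}>\|g-c\|_\mu$. Since $\|g-c\|_\mu\le\rho\sqrt{\min(1/\underline a,n)}$, we have
$$2^b\le4\theta^{-1}\sqrt{\min(1/\underline a,n)}.$$
Also $a\le1+\log_2(1/\delta)$ and $|a-j|\le1+\frac12|\log_2(N\delta^2)|$. Substitute these bounds in (3). ∎

*Proof of Theorem 1:* Apply Lemma 2 in block $j$ with $\xi_j=\xi+1+J-j$. The failure probabilities sum to less than $e^{-\xi}$. The rest of the argument is deterministic. Fix $k$ and $g\in F_k$.

*Step 1: proof of (4).* Put
$$u_j=\|f-\hat f_j\|^2-\|f-g\|^2,\qquad v_j=\|g-\hat f_j\|^2,\qquad \Delta_j=\frac{D_k+\xi_j}{4^j}.$$
Then $u_j+v_j=2\langle f-\hat f_j,g-\hat f_j\rangle$.

In block $j$, let $\rho$ be as in Lemma 3, let $\theta=1/12$, and let $\Lambda=\Delta_j+N^{-1}\log(N\rho^2)$. Lemma 3 provides net members $g_i$, $i\ge0$, with
$$\|g-g_i\|_\infty\le2^{-i}\theta\rho,\qquad L(g_i)+\xi_j\le M(i+1)N\Lambda.$$
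The series $g-g_0=\sum_i(g_{i+1}-g_i)$ converges uniformly. Summing (9) along it gives
$$2\langle f-\hat f_j,g-g_0\rangle\le M\rho\sqrt\Lambda\le\theta^2\rho^2+M\Lambda.$$
By (7) and $(x+y)^2\le\frac32x^2+3y^2$,
$$2\langle f-\hat f_j,g_0-\hat f_j\rangle\le\tfrac34v_j+\tfrac32\theta^2\rho^2+M\Lambda.$$

Add these two inequalities. For any fixed $M$, the function $M\log z-\theta^2z$ is bounded above on $z\ge1$. Using this at $z=N\rho^2$, together with $\rho^2\le v_{j-1}+1/N$ and $\frac72\theta^2\le\frac1{32}$, we get
$$u_j+\tfrac14v_j\le\tfrac1{32}v_{j-1}+M\Delta_j.\tag{10}$$
Applying (7) to the center gives
$$u_j\le u_{j-1}+M\Delta_j.\tag{11}$$

Set $V_j=u_j+\frac7{32}v_j$. Adding $7/8$ of (10) to $1/8$ of (11) yields
$$V_j\le V_{j-1}/8+M\Delta_j.$$
Now $V_{-1}\le1$ and $\Delta_j\le M4^{J-j}(D_k+\xi+1+J-j)/n$. Iterating, and using $D_k\ge1$, we obtain
$$\max(V_{J-1},V_J)\le M(D_k+\xi)/n.$$
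The bound on $V_J$ proves (4). Since $u_{J-1}\ge-\|f-g\|^2$, the bound on $V_{J-1}$ shows that in the last block
$$\rho^2\le M\{\|f-g\|^2+(D_k+\xi)/n\}.\tag{12}$$

*Step 2: proof of (5).* Let $\epsilon^2=[f-g]_t^2+(D_k+\xi)/n$. By (2), $\|f-g\|\le t+\epsilon$. If $\epsilon\ge t$, then (5) follows from (4).

Otherwise (12) gives $\rho\le Mt$ in the last block. Choose $\delta=2^{-a}\in(\eta t/8,\eta t/4]$ and an integer $i$ with $\tau=i\delta\in[t+\delta,t+2\delta]$. Then $i\le10/\eta$. Lemma 3, with $\theta=\eta/M$, provides $g'$ with $\|g-g'\|_\infty\le\delta$ and
$$L(g')+L(\tau)\le M\{D_k+m_k\log(1/\eta)+\ell(t)\}.$$
We have $[f-g']_\tau\le[f-g]_t$ and $2\tau\le(2+\eta)t$. Hence (2) gives
$$[\hat f-f]_{(2+\eta)t}\le[\hat f-g']_\tau+[f-g']_\tau,$$
and (8) proves (5).

*Step 3: proof of (6).* In the last block, use Lemma 3 with $\delta=\theta=N^{-1/2}$. It gives $g'$ with $L(g')\le M(D_k+m_k\log n)$. Put $F=f-\frac12$, $\hat F=\hat f-\frac12$, $G=g'-\frac12$ and $\tau=|G|/2$. We claim that on $\mathcal E$,
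$$\nu\le3(|\hat F-G|-\tau)_++(|F-G|-\tau)_+.\tag{13}$$
By symmetry assume $F\ge0\ge\hat F$. If $G\le0$, the last term is at least $F$. If $G>0$, the first term is at least $3G/2$ and the last is at least $F-3G/2$. This proves (13).

Since $|G|\ge\nu-|F-G|$, we also have
$$[f-g']_\tau\le\tfrac32[f-g']_{\nu/3}\le\tfrac32\big([f-g]_{\nu/3}+N^{-1/2}\big).$$
Square and integrate (13), then apply (8). This proves (6), and with it Theorem 1. ∎

### B. Other Losses and Classification

**Corollary 1.** Under Assumption 1, for $0<t\le1$ and $2<q<\infty$,
$$E[\hat f-f]_{3t}^2\le M\{R_n(f;t)+\ell(t)/n\},\tag{14}$$
$$\operatorname{Reg}(f;\hat f)\le M\Big\{t\,P(0<\nu\le6t)+\frac{R_n(f;t)+\ell(t)/n}t\Big\},\tag{15}$$
$$E\int|\hat f-f|^q\,dP\le M_q\int_0^1t^{q-3}R_n(f;t)\,dt,\tag{16}$$
where $M_q$ depends only on $q$. In particular, for every $2\le q<\infty$,
$$E\int|\hat f-f|^q\,dP\le M_q\inf_{k}\Big\{\inf_{g\in F_k}\int|f-g|^q\,dP+\frac{D_k}n\Big\}.\tag{17}$$

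*Proof:* Integrating the tail bound (5) with $\eta=1$ gives (14).

On $\mathcal E\cap\{\nu>6t\}$ we have $(|\hat f-f|-3t)_+^2\ge\nu^2/4\ge\frac32t\nu$. This gives (15).

For $0\le z\le1$, both $\int_0^1t^{q-3}(z-3t)_+^2dt$ and $\int_0^1t^{q-3}(z-t)_+^2dt$ are positive constant multiples of $z^q$. Integrating (14) therefore gives (16). The term $\ell(t)/n$ is absorbed because $\int_0^1t^{q-3}\ell(t)\,dt<\infty$ and $R_n(f;t)\ge1/n$.

Using the same $k$ and $g$ at every $t$ gives (17) for $q>2$. The case $q=2$ follows from (4). ∎

### C. Sharpness of the Bounds

**Theorem 2.** Let $P=\mu$ be uniform on $[0,1]$.

1) *The factor 2 cannot be lowered.* For $0<t\le1/4$ and $0<\kappa<2$, there are two singleton models and $c>0$ with the following property. For every $n$ and every estimator $\tilde f$, some $f$ has $R_n(f;t)\le2/n$ and $E[\tilde f-f]_{\kappa t}^2\ge c$.

2) *The term $D_k/n$ is needed.* For $0<t\le1/16$ and an integer $1\le m\le nt^2$, there is a model with $D_k=m$ over which every estimator has $\sup_fE[\tilde f-f]_{3t}^2\ge m/(Mn)$.

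3) *Selection and convex aggregation do not suffice.* Let $t=1/100$. For every $M_0$ there are $f$ and models $\{g_1\},\{g_2\}$ with the following property. For large $n$, no estimator $\tilde f=\lambda g_1+(1-\lambda)g_2$, with data-dependent $\lambda\in[0,1]$, satisfies both
$$E\|\tilde f-f\|^2\le M_0R_n(f;0)\quad\text{and}\quad E[\tilde f-f]_{3t}^2\le M_0R_n(f;t).$$

We use Assouad's lemma in the following form [22, Ch. 2]. Suppose sample laws are indexed by $\{0,1\}^m$, and neighboring laws have Kullback–Leibler divergence at most $H$. Suppose the loss dominates a sum of $m$ nonnegative terms, the $j$th depending on the index only through its $j$th coordinate. If the two versions of each term always sum to at least $\Delta$, the maximal risk is at least $m\Delta e^{-H}/4$.

*Proof of Theorem 2:* 1) Choose $s\in(0,1)$ with $1+s>\kappa$. The models are the constants $1/2\pm st$, with $D_k=1+\log2$.

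Draw a fair sign $\zeta$ and divide $[0,1]$ into equal intervals. Independently on each interval, let $f-1/2$ equal $\zeta t(1+s)$ with probability $(1-s)/2$, and $-\zeta t(1-s)$ otherwise. Then $|f-1/2-\zeta st|=t$ everywhere, so $R_n(f;t)\le2/n$.

With enough intervals, $X_1,\dots,X_n$ and an independent $X$ fall in distinct intervals with probability at least $1/2$. On that event the labels are fair coins independent of $f(X)$, because $f$ has mean $1/2$ given $\zeta$. Each of the values $1/2\pm t(1+s)$ has probability $(1-s)/4$, and one of them is at distance at least $t(1+s)$ from $\tilde f(X)$. The Bayes risk is therefore at least $(1-s)(1+s-\kappa)^2t^2/8$.

2) Take $m$ disjoint intervals of length $1/(nt^2)$. The model consists of the functions equal to $1/2\pm4t$ on each interval and to $1/2$ elsewhere. We may take $m_k=m$, $A_k=e$ and $C_k=0$. Neighboring sample laws have bounded divergence. For every $y$, one of $|y-1/2\pm4t|$ is at least $4t$. Assouad's lemma thus applies with $\Delta=1/n$.

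3) Take $f=1/2$, $g_1=1/2+t$ and $g_2=1/2+\frac14\mathbf 1_{[0,\epsilon]}$. Then
$$R_n(f;0)\le\epsilon/16+2/n,\qquad R_n(f;t)\le2/n.$$
If $\lambda\ge1/2$, then $\|\tilde f-f\|^2\ge t^2/4$. If $\lambda<1/2$, then $[\tilde f-f]_{3t}^2\ge\epsilon(1/8-3t)^2$. One of these cases has probability at least $1/2$. Choose $\epsilon$ small and then $n$ large. ∎

## IV. Some Applications

### A. Classes with Polynomial Entropy

Let $\mathcal F$ be any class of conditional probabilities whose supremum-norm metric entropy is $O(\epsilon^{-\beta})$, with $\beta>0$. Use its $2^{-a}$-nets as models, with $m_k=1$, $A_k=e|F_k|$ and $C_k=\log(2(a+1)^2)$. For $f\in\mathcal F$,
$$R_n(f;t)=O\Big(\min\Big\{n^{-2/(2+\beta)},\ \frac{t^{-\beta}+\log n}n\Big\}\Big).$$
Split the integral in (16) at $n^{-1/(2+\beta)}$, and use (4) for $q=2$. One estimator then satisfies
$$\sup_P\sup_{f\in\mathcal F}E\int|\hat f-f|^q\,dP=O\big(n^{-q/(2+\beta)}\big),\qquad 2\le q<2+\beta.\tag{18}$$
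The freedom to change the model with the tolerance matters here. The single-model bound (17) gives only $n^{-q/(q+\beta)}$.

Suppose that $\mathcal F$ is bounded away from 0 and 1 and has $L_2(P)$ entropy of order $\epsilon^{-\beta}$ for some $P$. Its minimax squared $L_2(P)$ risk is then of order $n^{-2/(2+\beta)}$ [24]. By Jensen's inequality, (18) is optimal.

The range of $q$ cannot extend beyond $2+\beta$ if two members of $\mathcal F$ agree at a point $x_0$ and differ at a point $x_1$. Put mass $1/n$ at $x_1$ and the rest at $x_0$. With probability $(1-1/n)^n$ the point $x_1$ is not observed, which forces a risk of order at least $1/n$.

### B. Merging Estimators Designed for Different Losses

Compute estimators $\tilde f_1,\tilde f_2,\dots$ with values in $[0,1]$ on half of the sample. Use them as singleton models on the other half, with $C_k=\log(2k^2)$. If $\underline a>0$, then (17) gives, for all $2\le q<\infty$,
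$$E\int|\hat f-f|^q\,dP\le M_q\inf_k\Big\{E\int|\tilde f_k-f|^q\,dP+\frac{\log(ek/\underline a)}n\Big\}.$$
Schmidt-Hieber [20] asks for a generic way to obtain optimality under several losses at once. In the present setting this is such a method, for these losses and for risks of order at least $1/n$.

## V. A Demonstration in High Dimensions

Let $\mathcal X=[0,1]^d$, and let $P$ have a Lebesgue density between $\underline a>0$ and $\overline a<\infty$. Constants in this section may depend on $d$, these bounds and the class parameters. The estimator knows only $d$.

### A. Target Classes

We consider the two types of classes in [25], restricted to functions with values in $[0,1]$.

1) For integers $\alpha\ge1$ and $1\le r\le d$, the class $S_r(\alpha;B)$ consists of the sums $\sum_{|I|=r}f_I(x_I)$ in which each component has $W_2^\alpha([0,1]^r)$ norm at most $B$.

2) The Barron class $\mathcal F(\varsigma)$ consists of the functions $\int e^{i\omega^Tx}\tilde f(\omega)\,d\omega$ with $\int|\omega|_1|\tilde f(\omega)|\,d\omega\le\varsigma$.

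The margin condition with exponent $\gamma\ge0$ and constant $K\ge1$ is
$$P(\nu\le t)\le Kt^\gamma\quad\text{for all }t>0.\tag{19}$$
For $\gamma=0$ it is no restriction.

### B. Two Types of Models and Their Complexities

We build singleton models from the first $n'=\lfloor n/2\rfloor$ observations and clip them to $[0,1]$. We then compute $\hat f$ from the remaining observations.

*1) Piecewise polynomials.* Let $V_{r,\alpha,u}$ be spanned by the functions of $r$ coordinates that are polynomials of coordinate degree less than $\alpha$ on each cell of the grid of mesh $1/u$. Include a least squares fit in this space, with $C_k=\log(8d\alpha^2u^2)$.

*2) Networks with corrected residuals.* An *atom* is a function
$$\phi(x)=-\int_0^{v^Tx}\sin(\lambda s+\vartheta)\,ds,\qquad |v|_1\le1,\quad\lambda\ge0,\quad\vartheta\in[0,2\pi].$$
Atoms are 1-Lipschitz in each parameter, and $\|\phi\|_\infty\le2/\lambda$. Hence there is a supremum-norm $1/n$-net $\mathcal A_n$ of atoms with $\log|\mathcal A_n|=O(\log n)$.

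Let $T_u$ average over the sample points in each cube of side $1/u$, giving zero on empty cubes. For positive integers $\varsigma,u,l$ and $g=(\varsigma/l)\sum_{i=1}^l\phi_i$ with $\phi_i\in\mathcal A_n$, include $g+T_u(Y-g)$. Its complexity is $C_k=\log(16\varsigma^2u^2l^2)+l\log|\mathcal A_n|$.

### C. Adaptive Rates of Convergence

**Theorem 3.** The following hold for the same estimator, uniformly over functions in the stated class that satisfy (19).

1) On $S_r(\alpha;B)$, if $\gamma(2\alpha-r)<2r$,
$$\operatorname{Reg}(f;\hat f)=O\Big(n^{-\frac{2\alpha(1+\gamma)}{4\alpha+(2+\gamma)r}}\Big).$$

2) On $\mathcal F(\varsigma)$, if $\gamma<d$,
$$\operatorname{Reg}(f;\hat f)=O\bigg(\Big(\frac{(\log n)^d}{n^{d+2}}\Big)^{\frac{1+\gamma}{(4+\gamma)d+4}}\bigg).$$

On each class, $E\|\hat f-f\|^2$ is at most of the order of the square of the rate with $\gamma=0$.

Suppose in addition that $\gamma\le1$, $B>1/2$, $K$ is large enough and $P$ is uniform. Then the first rate is minimax among all classifiers, and the second is minimax up to its logarithmic factor.

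For comparison, converting the optimal $L_2$ risk into regret under (19), as in [3], puts an extra $2\alpha\gamma$ in the denominator of the Sobolev exponent. Binev *et al.* [7] obtain the smaller exponent $\alpha(1+\gamma)/((2+\gamma)\alpha+d)$ for $r=d<2\alpha$, although they need no lower bound on the density. The $L_2$ exponent for the Barron class is known [15]. For that class with $\gamma=1$ and large $d$, the regret exponent above approaches $2/5$. Conversion from $L_2$ gives $1/3$, and the bound of [25] gives $1/4$.

*Proof of Theorem 3:* We begin with a noise estimate. Suppose a random function $Z$ satisfies $\Pr(|Z(x)|>z)\le2e^{-z^2/\sigma^2}$ for all $x$ and $z>0$. Integrating the tail gives $E(|Z(x)|-s)_+^2\le2\sigma^2e^{-s^2/\sigma^2}$. By (19),
$$E[Z]_{\nu/6}^2\le2\sigma^2\int_0^\infty e^{-y}P(\nu\le6\sigma\sqrt y)\,dy=O(\sigma^{2+\gamma}).\tag{20}$$

In each case of the theorem, write the asserted rate as $\sigma^{1+\gamma}$. The restriction on $\gamma$ ensures that $(\log n)/n=o(\sigma^{2+\gamma})$. We have
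$$\operatorname{Reg}(f;\hat f)\le2K\sigma^{1+\gamma}+\frac2\sigma E\int_{\mathcal E}\nu^2\,dP.$$
Apply (6) conditionally on the first half of the sample. It then suffices to prove, for the listed models $\{g_k\}$, that
$$E\inf_k\{[f-g_k]_{\nu/3}^2+C_k/n\}=O(\sigma^{2+\gamma}).\tag{21}$$
Clipping can only reduce the error. Write $\varepsilon_i=Y_i-f(X_i)$.

*Sobolev classes.* Choose $u$ with $u^r\asymp n\sigma^2$, so that $u^{-2\alpha}\asymp\sigma^{2+\gamma}$. The Bramble–Hilbert inequality, applied to each component on each cell, gives $v\in V=V_{r,\alpha,u}$ with $\|f-v\|=O(u^{-\alpha})$.

Take a Lebesgue-orthonormal basis of the univariate piecewise polynomials that contains the constant 1. Its sum of squares does not depend on the basis, and the Legendre basis shows that it is at most $\alpha^2u$. Tensor products with at most $r$ nonconstant factors form an orthonormal basis of $V$. Hence
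$$\|v'\|_\infty^2\le H\|v'\|^2\quad(v'\in V),\qquad H=\binom dr(\alpha^2u)^r/\underline a.$$

The matrix Chernoff bound [21, Theorem 1.1] now shows that, except with probability $(\dim V)e^{-n'/(8H)}$, the empirical norm satisfies $\|v'\|_{n'}^2\ge\|v'\|^2/2$ on $V$. This probability is smaller than every power of $1/n$.

On the good event, let $\Pi$ be the least squares operator. Then
$$\|\Pi f-f\|\le\|f-v\|+\sqrt2\,\|f-v\|_{n'},$$
and the right side has mean square $O(u^{-2\alpha})$. Also, $\Pi\varepsilon(x)$ is a linear form in the $\varepsilon_i$ whose squared coefficients sum to at most $2H/n'=O(\sigma^2)$. By Hoeffding's inequality, conditionally on the design, (20) applies to $\Pi\varepsilon$ with a constant multiple of $\sigma$. Since $C_k=O(\log n)$, (2) gives (21).

*Barron classes.* We use Maurey's sampling argument, as in [5]. Round $\varsigma$ up to an integer. The Fourier representation gives $f=f(0)+\varsigma E\phi$ for a random atom $\phi$. Draw $l$ independent copies, round them to $\mathcal A_n$, and form $g$. Then $\|Eg-f+f(0)\|_\infty\le\varsigma/n$.

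Choose $u^d\asymp n\sigma^2$ and $l=\lceil(u\sigma)^{-2}\rceil$. By the Chernoff bound, except with probability smaller than every power of $1/n$, each cube contains at least $\underline an'u^{-d}/2$ sample points. On this event $I-T_u$ annihilates constants, and $\|(I-T_u)\phi\|_\infty\le1/u$ for every atom. Therefore, uniformly in $x$,
$$g+T_u(Y-g)-f=(I-T_u)(g-Eg)+T_u\varepsilon+O(1/n).$$
Conditionally on the design, Hoeffding's inequality gives the first two terms sub-Gaussian tails with scales $O(1/(u\sqrt l))$ and $O(\sqrt{u^d/n})$. Both scales are $O(\sigma)$, so (20) applies to each term. Finally,
$$C_k/n=O\big((u^{-d-2}+n^{-1})\log n\big)=O(\sigma^{2+\gamma}).$$
The infimum in (21) is at most the average over the random atoms, so (2) proves (21).

When $\gamma=0$, all these estimates also hold with tolerance zero. The $L_2$ claims then follow from (4).

*Lower bounds.* We use a hypercube of bumps, as in [3]. For the Barron class put $r=d$ and $\alpha=1+d/2$. In both cases set
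$$\sigma=n^{-2\alpha/(4\alpha+(2+\gamma)r)},\qquad z=(x_1,\dots,x_r).$$
We show that the minimax regret is at least of order $\sigma^{1+\gamma}$.

If $\gamma=0$, let $F_0=0$ and $Q=[0,1]^r$. If $\gamma>0$, take a smooth $\chi:\mathbb R^r\to[0,1]$ that equals one for $1/2\le|z|_\infty\le1$ and vanishes unless $1/4<|z|_\infty<2$. Let $i_0$ be the least integer with $2^{-i_0r/\gamma}\le\sigma$, and put
$$F_0(z)=\sum_{i=0}^{i_0}2^{-ir/\gamma}\chi(2^iz),\qquad Q=[0,2^{-i_0-2}]^r.$$
Then $|Q|\asymp\sigma^\gamma$, $F_0=0$ on $Q$, and $\sigma+F_0(z)\ge|z|_\infty^{r/\gamma}$ on the unit cube. The Sobolev or Barron norm of $\chi(2^i\cdot)$, as appropriate, is $O(2^{i(\alpha-r/2)})$. Since $r/\gamma>\alpha-r/2$, the norm of $F_0$ is bounded.

Choose a power of two $u$ with $u^r\asymp n\sigma^2$. For large $n$, the cube $Q$ is tiled by $m\asymp n\sigma^{2+\gamma}$ cubes of side $1/u$, with lower corners $z_j$. Take a smooth $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^r$. Require it to equal one on some ball and to have nonzero gradient wherever $\varphi=1/2$. For $\epsilon\in\{0,1\}^m$ define
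$$b_\epsilon(z)=\sum_j\epsilon_j\varphi(u(z-z_j)),\qquad f_\epsilon=\tfrac12+c\,\{F_0+\sigma(1-2b_\epsilon)\}.$$

Derivatives of $b_\epsilon$ of order $s$ have $L_2$ norm $O(u^s|Q|^{1/2})$. Its Sobolev norm is therefore $O(u^\alpha|Q|^{1/2})$. The same bound holds for its Barron norm, by Plancherel's theorem and the Cauchy–Schwarz inequality with weight $(1+|\omega|^2/u^2)^{d+1}$.

Now $\sigma u^\alpha|Q|^{1/2}\asymp1$. The constant $1/2$ has Sobolev norm $1/2<B$. It has arbitrarily small Barron norm, as one sees by extending it with a dilated smooth cutoff. So for a small fixed $c>0$, every $f_\epsilon$ belongs to the class and takes values in $[1/4,3/4]$.

For $0<\gamma\le1$, the part of $\{\nu\le t\}$ outside $Q$ has measure at most $(t/c)^\gamma$. By the gradient condition, the part inside $Q$ has measure
$$O\big(\sigma^\gamma\min\{1,t/(c\sigma)\}\big)=O\big((t/c)^\gamma\big).$$
Thus (19) holds when $K$ is large enough.

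Neighboring sample laws have divergence $O(n\sigma^2u^{-r})=O(1)$. On a fixed fraction of the $j$th cube, $f_\epsilon=1/2\pm c\sigma$ according to $\epsilon_j$. Assouad's lemma applies with $\Delta\asymp\sigma u^{-r}$ and gives regret at least of order $m\sigma u^{-r}\asymp\sigma^{1+\gamma}$. ∎
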